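# Identification of Piecewise-Constant Parameters under Finite Excitation of a Known Level: Arbitrary Jump Times, Near-Optimal Noise Gain and Estimator Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—Online identification of piecewise-constant parameters of a linear regression equation (LRE) with unknown jump times is considered. A finite-dimensional estimator is proposed that needs neither a dwell time nor jump detection. The regressor is required to reach a known excitation level on one interval after the latest jump, within known bounds on energy and duration. Without noise, the parameters are then recovered exactly by the end of that interval, and a smoothed estimate converges at a prescribed exponential rate. With noise, the worst-case error is within any chosen factor $g>1$ of the best possible one. The memory needed for this is bounded from both sides, among estimators whose state depends continuously on the output. For a scalar regressor and $n$ parameters, the least number of output-dependent states is $n/(1-g^{-2})$ to within $2n$. For matrix regressors it is found up to a constant factor when either the dimension or the conditioning of the excitation is fixed.

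## I. INTRODUCTION

Constant LRE parameters can be identified without persistent excitation (PE). Dynamic regressor extension and mixing (DREM) [2] weakens this requirement, and methods with memory, such as [3], need only finite excitation (FE). When the parameters jump, however, memory mixes data from different regressions and biases the estimate.

Glushchenko, Petrov and Lastochkin [1] addressed this problem for a scalar regressor. Their filters are reset periodically until a preset time $T^+$. By their Theorems 1–3, the error decays exponentially in the reset windows that contain no jump, and tends to zero if no jump occurs after $T^+$. After a later jump it is only ultimately bounded, however much excitation follows.

Other solutions fall into four groups:

1) Resetting at known switching times [4].
2) Resetting at detected switching times [5]. This is the closest result under FE. It assumes a dwell time, a bounded regressor, and FE after the *detection* of each jump. Its convergence theorem concerns noise-free data.
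3) Periodic hybrid updates [6], which for piecewise-constant parameters need PE and a dwell time.
4) Sliding windows [7], which in continuous time need a delay line.

If the whole record can be stored, the problem is elementary: least squares is applied on the shortest recent window that is sufficiently exciting. This paper determines how closely a finite-dimensional estimator can match that performance. The contributions are as follows.

- Exact identification and a near-optimal noise bound are obtained after an *arbitrary* parameter history, for matrix and possibly unbounded regressors. One exciting interval after the latest jump suffices, provided it meets known bounds on level, energy and duration (Theorem 1).
- Excitation after the jump is shown to be necessary, and some threshold on its level is shown to be necessary for a finite noise gain (Theorem 2).
- Upper and lower bounds on the estimator order are proved, the latter for estimators with a state continuous in the output. For the regression of [1] they agree in the leading term as the gain approaches its optimum (Theorem 3).

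Several tools are borrowed. The event rule (7) is the "dump snapshot" rule of Yin et al. [8]. Their snapshot summarizes the data *before* an event, and so may mix both sides of a jump. Here the event starts a scalar integrator of the data *after* it. The key new fact is that these integrators capture almost all the information in every window (Proposition 2). The pruning rule (9) adapts the matrix histogram of [9], which extends [10]. The lower bound combines block constructions in the spirit of [11] with the antipodal argument of nonlinear approximation theory [12].

Section II gives the notation and Section III states the problem. The estimator is built in Section IV and analyzed in Section V. Section VI contains two examples.

## II. PRELIMINARIES

The Euclidean norm is $\|\cdot\|$. The norm of $L_2(J)$ is $\|\cdot\|_J$, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. The symbol $\succeq$ denotes the semidefinite order, $H^\dagger$ is the pseudoinverse, and $e_1,\dots,e_n$ is the standard basis. For a regressor $\varphi(t)\in\mathbb R^{n\times m}$, the Gramian is

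$$G(s,t)=\int_s^t\varphi(\tau)\varphi^T(\tau)\,d\tau .$$

**Definition 1.** *The regressor is FE over $[s;t_e]$ with level $\alpha>0$ if $G(s,t_e)\succeq\alpha I$.*

**Definition 2.** *Let $\alpha>0$, $\kappa\ge1$ and $T\in(0;\infty]$ be given. An interval $[s;t_e]$ is admissible if*

$$G(s,t_e)\succeq\alpha I,\qquad \operatorname{tr}G(s,t_e)\le n\kappa\alpha,\qquad t_e-s\le T. \tag{1}$$

Every FE interval is admissible for some $(\alpha,\kappa,T)$. The number $\kappa$ measures the conditioning of the excitation.

The Borsuk–Ulam theorem [13] is used in the following form: a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^N$, $N<d$, takes the same value at some pair of opposite points.

## III. PROBLEM STATEMENT

Consider the LRE

$$y(t)=\varphi^T(t)\Theta(t)+w(t),\qquad t\ge0. \tag{2}$$

Here $y\in\mathbb R^m$ and $\varphi$ are measured, and $w$ is an unknown disturbance. The signals $\varphi$ and $w$ are locally square integrable. The unknown $\Theta(t)\in\mathbb R^n$ is measurable and locally bounded. The *scalar-regressor model* of [1] is the case $\varphi=\omega I_n$, $\omega(t)\in\mathbb R$.

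The numbers $\alpha,\kappa,T$ are known. The jump times, the jump sizes, the position of the exciting intervals and the size of $w$ are unknown.

**Definition 3.** *A causal estimator $\hat\Theta$ has gain $g$ if*

$$\limsup_{t\to\infty}\|\hat\Theta(t)-\theta\|\le \frac{g}{\sqrt\alpha}\,\|w\|_{[s;\infty)} \tag{3}$$

*whenever $[s;t_e]$ is admissible and $\Theta\equiv\theta$ on $[s;\infty)$, whatever the signals before $s$ are.*

**Definition 4.** *An estimator has order at most $N$ if at each time $t$ it has a state $x(t)\in\mathbb R^N$ with two properties:*

*1) $x(t)$ is determined by $\varphi$ and $y$ on $[0;t]$ and, for fixed $\varphi$, is continuous in $y\in L_2[0;t]$;*

*2) all later estimates depend on $y|_{[0;t]}$ only through $x(t)$.*

Thus only output-dependent states are counted, and lower bounds hold even if the entire regressor is stored for free. Estimators with output-triggered resets, such as [5], need not satisfy the continuity requirement.

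The goal is to achieve (3) for any given $g>1$, with exponential convergence and as small an order as possible. Throughout, $\varepsilon=1-g^{-2}$.

## IV. MAIN RESULT

The estimator consists of a bank of scalar integrators and a schedule that opens and removes them. The schedule depends on the regressor only. At an event time, every variable denotes its value just before the event.

### A. Bank of Integrators and Estimation Law

An integrator opened at time $t_j$ with direction $v_j\in\mathbb R^n$ obeys

$$\dot r_j=v_j^T\varphi y,\qquad \dot a_j=\varphi\varphi^Tv_j,\qquad r_j(t_j)=0,\quad a_j(t_j)=0. \tag{4}$$

Let $f_j=\varphi^Tv_j$ on $(t_j;t]$ and $f_j=0$ elsewhere. Then $r_j=\langle f_j,y\rangle$ and $a_j^Tv=\langle f_j,\varphi^Tv\rangle$. Also $\langle f_i,f_j\rangle=v_i^Ta_j$ for $t_i\le t_j$, so the Gram matrix of the $f_j$ is available.

For the $k$ youngest integrators, let $H_k$ be this Gram matrix, $A_k$ the matrix with rows $a_j^T$, and $r^{(k)}$ the vector of the $r_j$. Put

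$$\Omega_k=A_k^TH_k^\dagger A_k,\qquad \Upsilon_k=A_k^TH_k^\dagger r^{(k)} .$$

If $P_k$ is the orthogonal projector onto the span of these $f_j$, then for all $u,v$

$$u^T\Omega_kv=\langle P_k\varphi^Tu,\varphi^Tv\rangle,\qquad u^T\Upsilon_k=\langle P_k\varphi^Tu,y\rangle. \tag{5}$$

The bank is *ready* if $\Omega_k\succeq\alpha g^{-2}I$ for some $k$. Its *readout* is then $\Omega_k^{-1}\Upsilon_k$ for the least such $k$.

A *latch* in $\mathbb R^n$, initially zero, is overwritten by the readout at every event at which the bank is ready. This is done before any integrator is opened or removed. The estimate $\bar\Theta(t)$ equals the readout if the bank is ready, and the latch otherwise. As in [5], a continuous estimate is obtained by filtering:

$$\dot{\hat\Theta}=-\gamma(\hat\Theta-\bar\Theta),\qquad \gamma>0. \tag{6}$$

**Proposition 1.** *Let the bank be ready at $t$, and let $\sigma$ be the opening time of the oldest integrator used in the readout. Then for every $\theta\in\mathbb R^n$*

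$$\|\bar\Theta(t)-\theta\|\le \frac g{\sqrt\alpha}\,\|y-\varphi^T\theta\|_{[\sigma;t]}.$$

*Proof.* Let $u=\bar\Theta(t)-\theta$. The function $P_k\varphi^Tu$ vanishes outside $[\sigma;t]$. Hence (5) gives

$$u^T\Omega_ku=\langle P_k\varphi^Tu,\,y-\varphi^T\theta\rangle\le (u^T\Omega_ku)^{1/2}\|y-\varphi^T\theta\|_{[\sigma;t]}.$$

It remains to use $u^T\Omega_ku\ge\alpha g^{-2}\|u\|^2$. ∎

In both schedules below, an integrator *expires* when its age reaches $T$. Openings and expiries are the events.

### B. Schedule A: One Direction at a Time

Let $\delta=\varepsilon\alpha$ and $N_A=\lfloor n\kappa/\varepsilon\rfloor+n$. Introduce the matrix $R$ with

$$\dot R=\varphi\varphi^T,\quad R(0)=0;\qquad R\leftarrow R-\delta v_jv_j^T\quad\text{when }\lambda_{\max}(R)=\delta. \tag{7}$$

Here $v_j$ is a unit eigenvector for the eigenvalue $\delta$, selected by any fixed rule. Each subtraction opens one integrator with direction $v_j$. It is repeated, at most $n$ times, until $\lambda_{\max}(R)<\delta$. If the bank then has more than $N_A$ integrators, the oldest ones expire until $N_A$ remain. By construction, $0\preceq R\preceq\delta I$.

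**Proposition 2.** *Let $k$ be the number of openings in $[s;t)$. Then:*

*1) $|k\delta-\operatorname{tr}G(s,t)|\le n\delta$; in particular, events do not accumulate;*

*2) if none of these $k$ integrators has expired, then at time $t$, with $\Omega_0=0$,*

$$\Omega_k\succeq G(s,t)-\delta I. \tag{8}$$

*Proof.* Taking traces in (7) gives $k\delta=\operatorname{tr}G(s,t)+\operatorname{tr}R(s)-\operatorname{tr}R(t)$. This proves the first part.

For the second part, fix $v\in\mathbb R^n$. Define a piecewise-constant vector $\xi$ on $[s;t]$ by $\xi(s)=v$ and, at each opening,

$$\xi^+=\xi-c_jv_j,\qquad c_j=v_j^T\xi .$$

Then $\varphi^Tv-\sum_jc_jf_j=\varphi^T\xi$ on $[s;t]$. Consider the function

$$W=\xi^T(\delta I-R)\xi\ge0 .$$

Between openings, $\dot W=-\|\varphi^T\xi\|^2$. At an opening, $v_j^T\xi^+=0$ and $(\delta I-R)v_j=0$. Therefore

$$W^+=(\xi^+)^T(\delta I-R+\delta v_jv_j^T)\xi^+=(\xi^+)^T(\delta I-R)\xi^+=W .$$

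It follows that

$$\Big\|\varphi^Tv-\sum_jc_jf_j\Big\|^2_{[s;t]}=W(s)-W(t)\le\delta\|v\|^2 .$$

The orthogonal projection approximates $\varphi^Tv$ on $[s;t]$ at least as well. By Pythagoras' theorem and (5), $v^T\Omega_kv\ge v^TG(s,t)v-\delta\|v\|^2$. ∎

The loss in (8) does not grow with the number of events, although each direction is chosen before the data that it integrates arrive.

### C. Schedule B: Ill-Conditioned Excitation

The size $N_A$ is linear in $\kappa$. The second schedule makes this dependence logarithmic. A *group* consists of $n$ integrators opened together with directions $e_1,\dots,e_n$. Its vectors $a_j$ are the columns of the Gramian since its opening.

Let $\mu=\alpha/g$. A group is opened when $\operatorname{tr}G(0,t)$ first reaches each of the values $i(\alpha-\mu)$, $i=0,1,\dots$ These times do not accumulate. Let $G_1\succeq\dots\succeq G_K$ be the Gramians of the groups in the bank, oldest first. Two steps follow each opening.

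1) All groups with $\operatorname{tr}G_j>n\kappa\alpha$ expire.

2) As long as some $j$ with $1<j<K$ satisfies

$$\det(\mu I+G_{j-1})\le g\det(\mu I+G_{j+1}), \tag{9}$$

the oldest such group $j$ is *pruned* and the others are renumbered.

Pruning is not counted as expiry.

**Proposition 3.** *Under Schedule B:*

*1) the bank has at most $2n\ln(1+g\kappa)/\ln g+2$ groups;*

*2) if $G(s,t)\succeq\alpha I$ and no group opened in $[s;t)$ has expired, then the bank contains a group opened at a time $\sigma\ge s$ with $G(\sigma,t)\succeq\alpha g^{-2}I$.*

*Proof.* Let $\ell_j=\ln\det(I+G_j/\mu)$. After the two steps, the inequality of arithmetic and geometric means gives $0\le\ell_j\le n\ln(1+g\kappa)$. Also $\ell_{j-1}-\ell_{j+1}>\ln g$ for $1<j<K$. Hence $\lfloor (K-1)/2\rfloor\ln g\le n\ln(1+g\kappa)$. The bank does not grow between openings, so the first part follows.

For the second part, note that $\operatorname{tr}G(s,t)>\alpha-\mu$, so some group is opened in $[s;t)$. At each later time $\tau\le t$, let $\sigma$ be the earliest opening time in the bank that is not less than $s$. It is claimed that

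$$\mu I+G(s,\tau)\preceq g\,\big(\mu I+G(\sigma,\tau)\big). \tag{10}$$

At the first opening, $\operatorname{tr}G(s,\sigma)\le\alpha-\mu$ and $g\mu=\alpha$, so (10) holds. New data add a matrix $F\succeq0$ to the left side and $gF$ to the right side, which preserves (10).

Suppose that the group opened at $\sigma$ is pruned, and let $j$ be its index. Its predecessor was opened before $s$, so $G(s,\tau)\preceq G_{j-1}$. The eigenvalues of $(\mu I+G_{j+1})^{-1}(\mu I+G_{j-1})$ are at least one, and by (9) their product is at most $g$. So each is at most $g$, and (10) passes to group $j+1$.

At $\tau=t$, (10) gives $G(\sigma,t)\succeq\big((\mu+\alpha)/g-\mu\big)I=\alpha g^{-2}I$. ∎

**Remark 1.** Besides $r_j$, each integrator stores only $a_j$, $v_j$ and its age. Hence the whole estimator is finite-dimensional, including its regressor-dependent part. The order of $\bar\Theta$ is at most the largest size of the bank plus $n$. The filter (6) adds $n$ more states.

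## V. STABILITY ANALYSIS

Let $\tilde\Theta=\hat\Theta-\Theta$. The first theorem applies to every interval of constancy of $\Theta$ that contains an admissible interval.

**Theorem 1.** *Let $g>1$, let Schedule A or B be used, and let $[s;t_e]$ be admissible. Then the following holds for every $t\ge t_e$, with no further condition on the signals before $s$ or on the regressor after $t_e$.*

*1) There is an interval $J\subset[s;t]$ of length at most $T$ such that, whenever $\|\Theta(\tau)-\theta\|\le d$ on $[s;t]$,*

$$\|\bar\Theta(t)-\theta\|\le\frac g{\sqrt\alpha}\|w\|_J+g\sqrt{3n\kappa}\;d. \tag{11}$$

*2) If $\Theta\equiv\theta$ and $w=0$ on $[s;t]$, then*

$$\bar\Theta(t)=\theta,\qquad \tilde\Theta(t)=e^{-\gamma(t-t_e)}\tilde\Theta(t_e). \tag{12}$$

*3) If $\Theta\equiv\theta$ and $\|w(\tau)\|\le\bar w$ on $[s;t]$, and $T<\infty$, then*

$$\|\tilde\Theta(t)\|\le e^{-\gamma(t-t_e)}\|\tilde\Theta(t_e)\|+g\,\bar w\sqrt{T/\alpha}. \tag{13}$$

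*Moreover, both $\bar\Theta$ and $\hat\Theta$ have gain $g$.*

The proof is given in subsection A of the Appendix.

The next theorem collects elementary limitations that hold even with unlimited memory.

**Theorem 2.** *For arbitrary causal estimators:*

*1) if $G(s,t)$ is singular for all $t>s$, then some nonzero jump at $s$ leaves the data unchanged, and so cannot be identified;*

*2) no gain $g<1$ is achievable, and the last term of (13) cannot be replaced by a number less than $\bar w\sqrt{T/\alpha}$;*

*3) if an estimator has gain $g$ and $0<\alpha'<\alpha/g^2$, then it fails to converge to the true parameters in some noise-free experiment with FE of level $\alpha'$ after the last jump.*

The proof is given in subsection B of the Appendix.

**Theorem 3.** *Let $g>1$, and let $N^*$ be the least order, in the sense of Definition 4, of an estimator with gain $g$.*

*1) For all $n$ and $\kappa$,*

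$$n\big(\lceil1/\varepsilon\rceil-1\big)\le N^*\le n\kappa/\varepsilon+2n. \tag{14}$$

*The lower bound also holds within the scalar-regressor model. In particular, no estimator of finite order has gain $1$.*

*2) For $n\ge2$,*

$$\frac{nL}{17}\le N^*\le4n^2L,\qquad L=1+\frac{\ln2\kappa}{\ln g}. \tag{15}$$

The proof is given in subsection C of the Appendix.

Thus Schedule A is optimal up to a constant factor for fixed $\kappa$, and Schedule B is optimal up to a constant factor for fixed $n\ge2$. For the regression of [1], the parameter $\kappa$ disappears.

**Corollary 1.** *In the scalar-regressor model, let Schedule A be used with $\kappa=1$. Then (11)–(13) hold after every interval $[s;t_e]$ with $\int_s^{t_e}\omega^2d\tau\ge\alpha$ and $t_e-s\le T$, with no upper bound on $\omega$. The least order for gain $g$ in this model satisfies*

$$n/\varepsilon-n\le N^*\le n/\varepsilon+2n .$$

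Indeed, such an interval has an initial part with Gramian exactly $\alpha I$, and this part is admissible with $\kappa=1$.

**Remark 2.** Corollary 1 involves no time $T^+$ and no assumption of uninterrupted excitation. A jump after $T^+$ gives only ultimate boundedness in [1, Theorem 2]. Here it is identified exactly once excitation of level $\alpha$ follows within a time $T$, where $T=\infty$ is allowed. The rate $\gamma$ does not depend on the regressor amplitude.

**Remark 3.** If $\kappa$ is unknown, step 1 of Schedule B can be omitted. The proofs of (12) and (13) then apply without the trace condition in (1). The bound of Proposition 3 holds at time $t$ with $\operatorname{tr}G(0,t)/(n\alpha)$ in place of $\kappa$, so the bank grows at most logarithmically in the regressor energy. By (15), for $n\ge2$ no fixed order gives gain $g$ for all $\kappa$.

**Remark 4.** For noise-free data, $\alpha$ can be dispensed with as well. Open a group at each point of a locally finite grid. At these times, repeatedly remove any group whose Gramian has the same rank as that of the next younger group. At most $n+1$ groups remain. Use the least-squares estimate of the youngest group with a nonsingular Gramian.

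Ordered Gramians of equal rank have equal kernels, and adding the same semidefinite matrix to both preserves this. Hence, for every grid point $s<t$, the bank has a group opened at some $\sigma\ge s$ with $\ker G(\sigma,t)=\ker G(s,t)$. The estimate is therefore exact whenever $G(s,t)\succ0$ and $\Theta$ is constant on $[s;t]$. With the reset times of [1] as the grid, this covers all intervals on which [1] proves exponential decay. No noise bound is claimed for this variant (compare part 3 of Theorem 2).

## VI. NUMERICAL EXAMPLE

Both examples are noise-free and are evaluated in closed form.

### A. A Late Jump

Take the regressor $\omega=te^{-t}$ and the parameter history of [1, Section VI], where $T^+=3$. Add one more jump at $t=3.5$. The estimate of [1] tends to a weighted mean of the last two parameter values with positive weights, so it is biased.

On the other hand,

$$\int_{3.5}^{3.6}\omega^2d\tau=8.125e^{-7}-8.53e^{-7.2}\approx1.04\cdot10^{-3}.$$

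Let $\alpha=10^{-3}$, $\kappa=1$, $T=1$ and $g^2=5/4$. Schedule A uses at most six integrators (4). By Corollary 1, $\bar\Theta$ is exact for all $t\ge3.6$. The same holds, without retuning, for $10\omega$ and $100\omega$.

### B. A Jump That Becomes Visible Late

Let $n=2$ and $m=1$. Let $\varphi=e_1$ on $[0;1)\cup[2;3)$ and $\varphi=e_2$ at all other times. Suppose that the second parameter jumps at $t=2$. The output is unaffected until $t=3$, and from then on the Gramian has rank one. So the assumption of FE after detection made in [5] fails.

However, $G(2,4)=I$. Take $\alpha=\kappa=1$, $T=\infty$ and $g^2=2$. Schedule A opens one integrator every $0.5$ time units. At $t=4$, the three youngest have opening times $2.5$, $3$, $3.5$ and directions $e_1,e_1,e_2$. They give $\Omega_3=I/2$ and an exact readout. The first of them expires at $t=5.5$, after which the latch keeps the exact value.

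## VII. CONCLUSION

A finite bank of integrators scheduled by the regressor identifies piecewise-constant parameters after any history of jumps, provided that one admissible interval follows the latest jump. Its noise gain can be made arbitrarily close to the optimum. Among estimators with a state continuous in the output, its order is minimal to within $3n$ for a scalar regressor. For matrix regressors it is minimal up to a constant factor if $n$ or $\kappa$ is fixed.

The exact order when $n$ and $\kappa$ grow together remains open, as do lower bounds for estimators with output-triggered resets.

## APPENDIX

### A. Proof of Theorem 1

Call an integrator *fresh* if it was opened at or after $s$. Let $t^*$ be the first time at which a fresh integrator expires, with $t^*=\infty$ if there is none.

*Step 1: $t^*\ge t_e$.* Expiry by age cannot occur before $s+T\ge t_e$. Under Schedule A, (1) and Proposition 2 show that at most $N_A$ integrators are opened in $[s;t_e)$. So no fresh one is displaced before $t_e$. Under Schedule B, the Gramian of a fresh group has trace at most $n\kappa\alpha$ until $t_e$, so it does not expire in step 1.

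*Step 2: only fresh integrators are used.* Let $t_e\le t\le t^*$. The fresh integrators in the bank are the $k$ youngest for some $k$. Under Schedule A, (8) gives

$$\Omega_k\succeq(\alpha-\delta)I=\alpha g^{-2}I .$$

Under Schedule B, they include the group provided by Proposition 3. Their span contains the restriction of every $\varphi^Tv$ to $[\sigma;t]$, so (5) gives $\Omega_k\succeq G(\sigma,t)\succeq\alpha g^{-2}I$. In both cases the bank is ready. Since the least suitable $k$ is selected, the readout uses fresh integrators only.

If $t^*<\infty$, such a readout is latched at $t^*$. Expiry proceeds from the oldest integrator, so after $t^*$ the bank contains fresh integrators only. Hence, for every $t\ge t_e$, the value $\bar\Theta(t)$ is a readout computed on some $J=[\sigma;t']\subset[s;t]$. The age limit gives $t'-\sigma\le T$.

*Step 3: energy on $J$.* Under Schedule A, all integrators opened in $(\sigma;t')$ are in the bank at $t'$. Taking traces in (7) gives

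$$\operatorname{tr}G(\sigma,t')\le(N_A+n)\delta\le3n\kappa\alpha .$$

Under Schedule B, this trace was at most $n\kappa\alpha$ after the latest opening and has since grown by at most $\alpha-\mu$. So the same bound holds.

*Step 4: error bounds.* By (2),

$$\|y-\varphi^T\theta\|_J\le\|w\|_J+d\sqrt{\operatorname{tr}G(\sigma,t')} .$$

Proposition 1 and Step 3 now give (11).

The argument of Step 3 applies to every readout, so the measurable function $\bar\Theta$ is locally bounded and (6) is well posed. If $\Theta\equiv\theta$ on $[s;t]$, then

$$\tilde\Theta(t)=e^{-\gamma(t-t_e)}\tilde\Theta(t_e)+\gamma\int_{t_e}^te^{-\gamma(t-\tau)}\big(\bar\Theta(\tau)-\theta\big)d\tau. \tag{A1}$$

Substituting (11) with $d=0$ gives (12) and (3). Using also $\|w\|_J\le\bar w\sqrt T$ gives (13). ∎

### B. Proof of Theorem 2

Any positive semidefinite matrix is the Gramian of some regressor on any prescribed interval. To see this, split the interval into $n$ parts, take suitably scaled eigenvectors as the first column of $\varphi$, and set the other columns to zero. Such an interval is called a *block*. The blocks used below are taken so short that their total length is at most $T$.

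1) The kernels of $G(s,t)$ are nonzero subspaces that decrease with $t$. So they contain a common vector $v\ne0$. Then $\varphi^Tv=0$ almost everywhere after $s$, and adding $v$ to $\Theta$ from $s$ onward does not change $y$.

2) Let $h=T$ if $T<\infty$, and $h=1$ otherwise. Let the first column of $\varphi$ consist of $n$ orthogonal functions on $[0;h]$, each of squared norm $\alpha$, with the first one constant. Let all other values of $\varphi$ be zero. Then $[0;h]$ is admissible.

The output $y=0$ arises from both $\theta=\pm ce_1$, with $w=\mp c\varphi^Te_1$. For one of the signs, the upper limit of the error is at least $c$. Since $\|w\|_{[0;\infty)}=c\sqrt\alpha$ and $\|w(t)\|\le c\sqrt{\alpha/h}$, both claims follow.

3) Take a block with Gramian $\alpha I$ and $y=0$. Follow it with a block with Gramian $\alpha'I$ and $y=\varphi^Tv$, $v\ne0$, and then with zero signals. These data arise from $\Theta\equiv0$ and a disturbance of norm $\sqrt{\alpha'}\|v\|$. By (3),

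$$\limsup_{t\to\infty}\|\hat\Theta(t)\|\le g\sqrt{\alpha'/\alpha}\,\|v\|<\|v\| .$$

The same data arise without noise from a jump from $0$ to $v$ between the blocks, and $\hat\Theta$ does not converge to $v$. ∎

### C. Proof of Theorem 3

*Upper bounds.* By Theorem 1 and Remark 1, Schedule A gives $N^*\le N_A+n$, which is the upper bound in (14). By Proposition 3, Schedule B gives

$$N^*\le2n^2\,\frac{\ln(1+g\kappa)}{\ln g}+3n .$$

Since $1+g\kappa\le2g\kappa$, this is at most $2n^2L+3n$, and hence at most $4n^2L$ for $n\ge2$.

*A common construction for the lower bounds.* Let an estimator have gain $g$ and order at most $N$. Let $D$ be an orthogonal projector in $\mathbb R^n$, and let $0=\lambda_0<\lambda_1<\dots<\lambda_K$. Divide an interval $[0;t_0]$ into $K$ blocks, numbered backward in time. Block $i$ has Gramian $\alpha(\lambda_i-\lambda_{i-1})D$. On block $i$ put $y=\varphi^Tu_i$, where $u_i\in\operatorname{range}D$.

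Suppose that

$$N<K\operatorname{rank}D. \tag{C1}$$

The state $x(t_0)$ is a continuous function of $u=(u_1,\dots,u_K)$. By the Borsuk–Ulam theorem, it is the same for $u$ and $-u$ for some $u\ne0$. Let $j$ be the least index with $u_j\neq0$. Both outputs then vanish between the end of block $j$ and $t_0$.

Suppose further that a vector $\theta$ and a symmetric matrix $Q$ satisfy

$$D\theta=u_j,\quad Q\theta=\theta,\quad Q\succeq I,\quad Q\succeq\lambda_jD,\quad \operatorname{tr}Q\le n\kappa. \tag{C2}$$

Continue both experiments with a block that has Gramian $\alpha(Q-\lambda_jD)$ and $y=0$, and then with zero signals. By Definition 4, the two estimates coincide after $t_0$.

Let $s$ be the start of block $j$, and $t_e$ the end of the added block. Then $G(s,t_e)=\alpha Q$, so $[s;t_e]$ is admissible. On block $j$ one has $\varphi^T\theta=\varphi^Tu_j$. Hence the two experiments are consistent with $\Theta\equiv\pm\theta$ on $[s;\infty)$, with $w=0$ on block $j$ and $w=\mp\varphi^T\theta$ afterwards. In both,

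$$\|w\|^2_{[s;\infty)}=\alpha\|\theta\|^2-\alpha(\lambda_j-\lambda_{j-1})\|u_j\|^2 .$$

Applying (3) to both signs and using the triangle inequality gives $\|\theta\|\le g\|w\|_{[s;\infty)}/\sqrt\alpha$. Equivalently,

$$(\lambda_j-\lambda_{j-1})\|u_j\|^2\le\varepsilon\|\theta\|^2. \tag{C3}$$

It remains to choose the data so that (C2) holds and (C3) fails, which refutes (C1).

*Lower bound in (14).* Take $K=\lceil1/\varepsilon\rceil-1\ge1$, $D=Q=I$, $\lambda_i=i/K$ and $\theta=u_j$. Then (C2) holds, while (C3) reads $1/K\le\varepsilon$, which is false. So $N\ge nK$.

All Gramians here are multiples of $I$, so they can be realized by a scalar regressor. An estimator with gain $1$ has every gain $g>1$, and $K\to\infty$ as $g\to1$. Hence its order cannot be finite.

*Lower bound in (15).* Let $n\ge2$, and assume first that $\kappa\ge2g^2$. Take $D=I-e_ne_n^T$ and $\lambda_i=g^{4(i-1)}$ for $i\ge1$. Let $K$ be the largest index with $\lambda_K\le\kappa/(2g^2)$. Put

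$$\eta=1-\frac1{2g^2},\qquad\rho=\frac\eta{\lambda_j}\in(0;1).$$

Choose $\theta=u_j+ze_n$ with $z$ such that $\|u_j\|^2=\rho\|\theta\|^2$. With $p=\theta/\|\theta\|$, set

$$Q=pp^T+\kappa(I-pp^T).$$

In (C2), only $Q\succeq\lambda_jD$ needs checking. It is equivalent to $\lambda_j\lambda_{\max}(DQ^{-1}D)\le1$. Since $Q^{-1}\preceq pp^T+I/\kappa$ and $\|Dp\|^2=\rho$,

$$\lambda_j\lambda_{\max}(DQ^{-1}D)\le\lambda_j\rho+\frac{\lambda_j}\kappa\le\eta+\frac1{2g^2}=1 .$$

Next, $\eta(1+g^{-2})=1+(g^{-2}-g^{-4})/2>1$. Therefore

$$(\lambda_j-\lambda_{j-1})\rho\ge\eta(1-g^{-4})=\eta(1+g^{-2})\,\varepsilon>\varepsilon ,$$

so (C3) fails and $N\ge(n-1)K$. By maximality of $K$, $g^{4K}>\kappa/(2g^2)$. Using $n\le2(n-1)$ gives

$$\frac{n\ln\big(\kappa/(2g^2)\big)}{\ln g}\le8N. \tag{C4}$$

For $\kappa<2g^2$, (C4) holds trivially.

Finally, $\lceil1/\varepsilon\rceil-1\ge\max\{1,1/(2\varepsilon)\}$ and $\varepsilon\le2\ln g$. So (14) gives $n\le N$ and $n/\ln g\le4N$. Together with (C4),

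$$nL=3n+\frac{n\ln4}{\ln g}+\frac{n\ln\big(\kappa/(2g^2)\big)}{\ln g}\le(3+4\ln4+8)N<17N .$$

This completes the proof. ∎
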